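# Cuts with Bounded Right-Hand Side Nearly Close the Held–Karp Gap in Doubling and Minor-Free Metrics

Claude

*Autonomous unpublished manuscript*

### Application to Relax-and-Cut

**Abstract.** Relax-and-Cut methods improve the Held–Karp bound for the Traveling Salesman Problem by dualizing inequalities that are violated by 1-trees. We consider the valid inequalities whose coefficients form an integer metric and whose (tight) right-hand side is at most a constant $h$. Those violated by a given 1-tree can all be listed in polynomial time. We prove that, for every $\varepsilon>0$, some $h$ independent of the number of cities raises the bound to at least $1-\varepsilon$ times the optimum in three classes of instances: metrics of bounded doubling dimension, which include Euclidean metrics in any fixed dimension; shortest-path metrics of graphs excluding a fixed minor; and metrics induced on a subset of the vertices of a planar graph. Our $h$ depends on the class and is doubly exponential in a power of $1/\varepsilon$. The main tool is a structural theorem: in a graph of bounded treewidth, contracting a small fraction of the total length leaves only minimal cuts of bounded size.

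## 1. Introduction

Let $V$ be a set of $n\ge3$ cities and $c$ a metric on $V$. The symmetric Traveling Salesman Problem (TSP) can be written as

$$\mathrm{opt}(c):=\min\{\langle c,p\rangle:\ p\in\mathcal T,\ p(\delta(v))=2\text{ for all }v\in V\}.\tag{1}$$

Here $\mathcal T$ is the set of incidence vectors of 1-trees. A 1-tree is a spanning tree on all cities but a fixed one, together with two edges at that city. Dualizing the degree equations gives the bound of Held and Karp [HK70]. Even in the Euclidean plane, this bound can be as low as $3/4$ of the optimum in the limit [Hou14].

Every metric $d$ on $V$ gives a valid inequality $\langle d,p\rangle\ge\mathrm{opt}(d)$, which we call the *cut* of $d$. Dualizing also the cuts of a finite set $L$ of metrics leads to the problem of maximizing, over $y\in\mathbb R^V$ and $x\in\mathbb R^L_{\ge0}$, the function

$$f(y,x):=\min_{p\in\mathcal T}\Big\{\langle c,p\rangle+\sum_{v}y_v\big(2-p(\delta(v))\big)+\sum_{d\in L}x_d\big(\mathrm{opt}(d)-\langle d,p\rangle\big)\Big\}.\tag{2}$$

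When $L$ is huge, Relax-and-Cut methods [Luc92, EGM94] dualize a cut only after some 1-tree has violated it. Belloni and Sagastizábal [BS] proved convergence of a bundle method of this kind, assuming an exact Separation Oracle. For the TSP they used regular path inequalities, separated heuristically on 1-trees, and observed average gaps of about $0.5\%$. These experiments raise a question. Is there a family $L$ that can be separated *exactly* on 1-trees, and is strong enough to make the gap *provably* small?

Known results are discouraging on both counts. Separating comb inequalities at fractional points is NP-hard [FD26]. Combs with a bounded number of vertices leave a constant relative gap on random Euclidean instances [PS20]. On general metrics, a fixed number of Lovász–Schrijver rounds leaves an integrality ratio of at least $4/3$ [Che05].

We answer the question positively for three classes of metrics, using the family

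$$L_h:=\{d:\ d\text{ is an integer-valued metric on }V,\ \mathrm{opt}(d)\le h\}.$$

Let $z_h(c)$ be the maximum of (2) for $L=L_h$. The classes are:

- **(a)** metrics with doubling constant at most $\lambda$, meaning that every ball is covered by $\lambda$ balls of half its radius (for point sets in $\mathbb R^q$ with any norm, $\lambda\le5^q$);
- **(b)** shortest-path metrics of connected graphs with vertex set $V$, nonnegative lengths and no $K_r$ minor;
- **(c)** shortest-path metrics of connected planar graphs with nonnegative lengths, restricted to any subset $V$ of the vertices.

Theorem 13 shows that for each class and each $\varepsilon>0$ there is an $h$, independent of $n$, with

$$(1-\varepsilon)\,\mathrm{opt}(c)\le z_h(c)\le\mathrm{opt}(c)\qquad\text{for every }c\text{ in the class}.$$

The closest earlier work is that of Carr [Car04], who separated in polynomial time all inequalities lifted from a bounded number of nodes. Our cuts are of this type, as are the local cuts of Applegate, Bixby, Chvátal and Cook [ABCC01]. Our contribution is the guarantee on their strength. Approximation schemes are known for all three classes [Aro98, Mit99, BGK16, DHK11, BLW17, Kle06], and they are much faster than computing $z_h$. They run a dynamic program on a decomposition of the given metric, whereas our relaxation does not depend on the metric. To our knowledge, no cost-independent linear relaxation solvable in polynomial time was known to have ratio $1+\varepsilon$, even for the Euclidean plane.

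Section 2 gives the Separation Oracle. Section 3 shows that a graph whose minimal cuts are small can be replaced by a random sample of boundedly many edges, with little loss in tour length. Section 4 reduces graphs of bounded treewidth to that case. Section 5 treats the three classes, and Section 6 concludes.

Metrics may vanish on distinct cities. Graphs may have parallel edges, and an edge set is identified with the subgraph it forms. Length vectors $\ell$ are nonnegative, and $\ell(K)$ is the total length of $K$. A *block* is a maximal connected subgraph with no cut vertex of its own. A *bond* is a minimal nonempty edge cut, that is, the set of edges between two connected vertex sets that partition a component. We write $\mathrm{bd}(G)$ for the largest size of a bond, or $0$ if there is none. The bonds of $G$ are those of its blocks. The bonds of the contraction $G/C$ are the bonds of $G$ disjoint from $C$.

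## 2. Separating 1-trees

### 2.1. The oracle

Let $h\ge3$ and $d\in L_h$. Cities at $d$-distance zero form *classes*. Since a tour visits all classes, there are at most $h$ of them, and all distances are at most $h/2$. In particular $L_h$ is finite. The classes themselves may be arbitrarily large.

Written in terms of edge cuts, subtour inequalities have right-hand side $2$, combs with $t$ teeth have $3t+1$, and the $r$-regular $t$-path inequalities have $t(r+1)+r-1$.

**Proposition 1.** *For fixed $h$, all the cuts of $L_h$ violated by a given 1-tree can be listed in polynomial time.*

*Proof.* If the 1-tree violates the cut of $d$, then fewer than $h$ of its $n$ edges have positive $d$-length. Deleting them leaves at most $h$ components, and $d$ vanishes within each. It is therefore enough to try every set of fewer than $h$ edges, and every integer metric with entries at most $h/2$ on the resulting components. For each candidate, $\mathrm{opt}(d)$ is the value of a TSP on at most $h$ points. □

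Since the list is complete, this oracle satisfies the exactness condition (5) of [BS] at every 1-tree.

### 2.2. The algorithm

By linear programming duality,

$$z_h(c)=\min\{\langle c,p\rangle:\ p\in\operatorname{conv}\mathcal T,\ p(\delta(v))=2\ \forall v,\ \langle d,p\rangle\ge\mathrm{opt}(d)\ \forall d\in L_h\}.\tag{3}$$

An inequality violated by a convex combination of 1-trees is violated by one of them. This familiar observation, see [RG06], gives the following scheme.

**Algorithm 2.** Start with $J=\emptyset$.

**Step 1.** Maximize (2) with $L=J$. Obtain a solution $\hat p$ of the corresponding primal problem, written as a convex combination of 1-trees.

**Step 2.** List the cuts violated by these 1-trees, and let $I$ be the set of those that $\hat p$ violates.

**Step 3.** If $I=\emptyset$, stop. Otherwise add $I$ to $J$ and return to Step 1.

**Proposition 3.** *Algorithm 2 stops after finitely many iterations with the value $z_h(c)$. For fixed $h$ and rational $c$, this value can also be computed in polynomial time.*

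*Proof.* Every iteration but the last enlarges $J$, and at the last one $\hat p$ is feasible in (3).

For the second statement, minimum 1-trees can be found in polynomial time. Hence in polynomial time one can either separate a rational point from $\operatorname{conv}\mathcal T$ or decompose it into polynomially many 1-trees [GLS88, Ch. 6]. With Proposition 1 this gives a separation algorithm for (3), and the ellipsoid method applies. □

It remains to bound $z_h(c)$ from below.

## 3. Sampling edges when bonds are small

All graphs in this section are connected and loopless.

### 3.1. Routings

A *network* $(G,X,R)$ is a graph with a nonempty set $X$ of *ports* and a set $R\subseteq V(G)\setminus X$ of *terminals*. We read a vector $m\in\mathbb Z_{\ge0}^{E(G)}$ as a multigraph on $V(G)$. Two vertices are *joined* in $m$ if they lie in the same component. We call $m$ a *routing* if all its vertices of odd degree are ports and every terminal is joined to a port.

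A routing $m$ *replaces* a routing $m'$ if:

- they have the same vertices of odd degree;
- ports joined in $m'$ are joined in $m$;
- every terminal is joined in $m$ to a port which, in $m'$, is joined to some terminal.

This relation is reflexive and transitive. We write $\ell\preceq_\eta\ell'$ if every routing $m'$ has a replacement $m$ with $\langle\ell,m\rangle\le\langle\ell',m'\rangle+\eta$. The errors $\eta$ add under composition.

A connected subgraph $K$ inherits a network structure. For $v\in V(K)$, let $Q_v$ be the component of $v$ after the edges of $K$ are deleted from $G$. Put $v\in X_K$ if $Q_v$ contains a port or a second vertex of $K$. Otherwise, put $v\in R_K$ if $Q_v$ contains a terminal.

**Lemma 4.** *The restriction to $K$ of a routing $m'$ is a routing of $(K,X_K,R_K)$. Substituting a replacement for this restriction yields a routing $m$ that replaces $m'$.*

*Proof.* Let $v\in V(K)\setminus X_K$. Then $Q_v$ has no port and is attached to the rest of $G$ only at $v$. Summing degrees over $Q_v$ shows that $v$ has even degree in the restriction. A path from a terminal in $Q_v$ to a port passes through $v$ and then stays in $K$ until it meets $X_K$. This proves the first statement.

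The substitution preserves all parities. Call a vertex *outer* if it lies in no $Q_v$ with $v\notin X_K$. The vertices of $X\cup X_K$ are outer. A simple path between outer vertices uses $K$ only along subpaths with both ends in $X_K$. Hence outer vertices joined in $m'$ are joined in $m$, which settles the ports and the outer terminals.

Any other terminal is joined outside $K$ to some $v\in R_K$. In $m$, the vertex $v$ is joined to some $u\in X_K$ that is joined in $m'$ to a vertex of $R_K$. Thus $u$ is joined in $m'$ to a terminal of $G$, and so to a port $u_0$ of $G$. Both $u$ and $u_0$ are outer, so they are joined in $m$. □

By transitivity, substitutions can be made on several edge-disjoint subgraphs in turn.

### 3.2. Reducing the number of blocks

**Lemma 5.** *Suppose $|X|\le j$ and $\gamma\in(0,1]$. Every $\ell$ is a convex combination of vectors $\ell'\ge0$, each nonzero on at most $20j/\gamma$ blocks, such that $\ell'(G)=\ell(G)$ and $\ell\preceq_{8j\gamma\ell(G)}\ell'$.*

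*Proof.* We may assume $\ell(G)=1$. Consider the tree whose nodes are the vertices and the blocks of $G$, each block being adjacent to its vertices. Take the smallest subtree containing the ports. A block outside this subtree has one port, and we call it *pendant*. For a block $K$ in the subtree, $X_K$ is its set of neighbours there.

Call a node of the subtree *special* if it is a port or has degree at least three in the subtree. At most $j$ blocks are special, and the special nodes divide the subtree into at most $2j$ paths. The blocks interior to such a path form a *chain* $K_1,\dots,K_q$, with $X_{K_i}=\{u_{i-1},u_i\}$. An *interval* $K_s\cup\dots\cup K_t$ of the chain has ports $u_{s-1}$ and $u_t$.

Leave $\ell$ unchanged on the special blocks and on the chain blocks longer than $\gamma$. The other chain blocks form at most $2j+1/\gamma$ runs. Divide each run greedily into intervals of length at most $\gamma$. Two consecutive intervals of a run have total length above $\gamma$, so there are at most $2j+3/\gamma$ intervals. The blocks of each interval form a *group*, and the pendant blocks form one more group.

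For a block $K$ in a group, let $a_K$ be the least length of a routing of $K$ that joins its ports and has no odd vertex. If $K$ has two ports, let $a'_K$ be the least length of a routing in which both are odd; such a routing necessarily joins them. For pendant blocks put $a'_K=0$.

For each group, consider the vectors $\theta\ge0$, indexed by its blocks of positive length, with

$$\sum_K\theta_K\,(\ell(K),a_K,a'_K)=\sum_K(\ell(K),a_K,a'_K).\tag{4}$$

They form a polytope that contains the all-ones vector and whose vertices have at most three nonzero entries. Choose a vertex for each group, and let $\ell'=\theta_K\ell$ on $K$. Then $\ell$ is a convex combination of the vectors $\ell'$ so obtained. Each has total length one and is nonzero on at most

$$j+1/\gamma+3(2j+3/\gamma+1)\le20j/\gamma$$

blocks.

Given a routing $m'$, we modify it group by group, using Lemma 4.

*The pendant group.* On a block with one port, any routing replaces any other. Use a shortest one on each block. The total $\ell$-length is $\sum a_K=\sum\theta_Ka_K$, which is at most the $\ell'$-length of $m'$ on the group.

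*An interval whose ports are joined within it.* Each of its blocks then has its ports joined. The intermediate vertices $u_i$ have even degree in the interval, so either all blocks have odd ports or none does. On each block use a shortest routing of the same kind. By (4), the resulting $\ell$-length is at most the previous $\ell'$-length.

*An interval $I$ whose ports are not joined within it.* Call $I$ *broken*. The restriction of $m'$ to $I$ has no odd vertex. If $R_I=\emptyset$, replace it by zero. Otherwise take every edge of $I$ twice, at a cost of at most $2\gamma$. The second case occurs at most twice per chain, because a terminal attached to $R_I$ could not reach a port if $I$ lay between two other broken intervals.

The total error is at most $2j\cdot2\cdot2\gamma=8j\gamma$. □

### 3.3. Recursion on the largest bond

The next lemma is the cographic case of a result of Seymour on largest circuits in matroids; see [DOO95].

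**Lemma 6.** *If $D$ is a largest bond of a block $K$, then every bond of either side of $D$ has fewer than $|D|$ edges.*

*Proof.* Let $U,W$ be the sides of $D$, and let $D'$ be a bond of $K[U]$ with sides $U_1,U_2$. If both are adjacent to $W$, then $\delta(U_1)$ and $\delta(U_2)$ are bonds of $K$. Hence $|D|+2|D'|\le2|D|$.

Otherwise, say $U_2$ is not adjacent to $W$. By Menger's theorem there are two paths from $U_2$ to $W$ with disjoint nonempty interiors in $U_1$. Extend these interiors to a partition of $U_1$ into connected sets $U',U''$. Then $\delta(U')$ and $\delta(U'')$ are bonds of $K$, and they share an edge. Hence $|D|+|D'|+2\le2|D|$. □

For a fixed nonempty set $T\subseteq V(G)$, let $\tau(\ell)$ be the length of a shortest closed walk through $T$.

**Proposition 7.** *Let $\mathrm{bd}(G)\le b$, with $b\ge1$, and let $\eta\in(0,1]$. Every $\ell$ is a convex combination of vectors $\tilde\ell\ge0$ with at most $k=(2b/\eta)^{O(b)}$ nonzero entries, such that $\tilde\ell(G)=\ell(G)$ and $\tau(\tilde\ell)\ge\tau(\ell)-\eta\,\ell(G)$.*

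*Proof.* Put $j=b^2+1$, $\gamma=\eta/(8jb)$ and $M=20j/\gamma$. We prove the following for $i=0,\dots,b$. In a network with $\mathrm{bd}(G)\le i$ and at most $j-ib$ ports, $\ell$ is a convex combination of vectors $\tilde\ell$ of the same total length, with at most $b(3M)^i$ nonzero entries, and with $\ell\preceq_{8ij\gamma\ell(G)}\tilde\ell$.

For $i=0$ the graph has no edge. For $i\ge1$, apply Lemma 5 and fix one of the vectors $\ell'$. In each block $K$ on which $\ell'\ne0$, take a largest bond $D$. Regard its two sides as subnetworks of $(K,X_K,R_K)$. Each has at most $|X|+b$ ports and, by Lemma 6, bonds of size at most $i-1$. Keep $\ell'$ on $D$, and apply the induction hypothesis to $\ell'$ on each side.

This leaves at most $M(b+2b(3M)^{i-1})\le b(3M)^i$ nonzero entries. Apply Lemma 4 to the sides within $K$, and then to $K$ within $G$. The new errors add up to at most $8(i-1)j\gamma\,\ell'(G)$, which completes the induction.

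Finally take $i=b$, with one vertex of $T$ as the only port and the others as terminals. The least length of a routing is then $\tau$. □

## 4. Making bonds small by contraction

For an edge set $K$ of $G$, let $\partial K$ be the set of vertices incident both with $K$ and with an edge outside $K$. An ordering of the edges has *width* at most $w$ if $|\partial K|\le w$ for every initial segment $K$.

### 4.1. Orderings of bounded width

**Lemma 8.** *Suppose the edges of $G$ have an ordering of width at most $w$, with $w\ge1$. For every $\ell$ and every integer $a\ge1$, there is an edge set $C$ with $\ell(C)\le w\,\ell(G)/a$ and $\mathrm{bd}(G/C)\le(4aw)^w$.*

*Proof.* For an edge set $H$, let $S(H)\subseteq\mathbb F_2^{V(G)}$ be the span of the incidence vectors of its edges. A *split* of an interval $H$ of the ordering divides it into an initial part $H^-$ and a final part $H^+$. Its *rank* is the dimension of $S(H^-)\cap S(H^+)$, which is at most $w$.

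Let $D$ be a bond of $H$. The indicator $\chi$ of one of its sides defines a linear form, equal to $1$ on the edges of $D$ and to $0$ on the other edges of $H$. We use the following observation.

$(*)$ *If $\chi$ vanishes on $S(H^-)\cap S(H^+)$, then $D\subseteq H^-$ or $D\subseteq H^+$.*

Indeed, some linear form then agrees with $\chi$ on $S(H^-)$ and vanishes on $S(H^+)$. So $D\cap H^-$ is an edge cut of $H$, and $(*)$ follows from the minimality of $D$.

We show by induction on $s$ that, if all splits of $H$ have rank at most $s$, there is $C\subseteq H$ with $\ell(C)\le s\,\ell(H)/a$ and $\mathrm{bd}(H/C)\le(4aw)^s$. For $s=0$, every bond is a single edge by $(*)$.

For $s\ge1$, divide $H$ into consecutive intervals $I_1,\dots,I_q$, closing each one as soon as it has a split of rank $s$. The last interval need not have such a split. Let $I'_t$ be $I_t$ without its last edge. The induction hypothesis gives a set $C_t\subseteq I'_t$. Choose the residue class of indices modulo $a$ whose intervals have least total length. Let $C$ be the union of these intervals and of all the $C_t$. Then $\ell(C)\le s\,\ell(H)/a$.

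Let $D$ be a bond of $H$ disjoint from $C$, and let $I_t$ be a chosen interval with $t<q$. Extend its split of rank $s$ to a split of $H$. The two splits have the same intersection of spans, by dimension, and $\chi$ vanishes on $S(I_t)$. By $(*)$, $D$ lies on one side of $I_t$. Hence $D$ meets at most $a$ intervals.

It remains to bound $|D\cap I'_t|$. At most $2w$ vertices of $I'_t$ are shared with the rest of $H$. A component of $I'_t-D$ that touches $D$ either contains a shared vertex or is a whole side of $D$. There are thus at most $2w+2$ such components, and the cut $D\cap I'_t$ is a disjoint union of at most $2w+1$ bonds of $I'_t$. These bonds avoid $C_t$, so

$$|D|\le a\big((2w+1)(4aw)^{s-1}+1\big)\le(4aw)^s.\qquad□$$

### 4.2. From trees to orderings

The next construction, including its use of two nearly disjoint paths, is due to Bojańczyk and Pilipczuk [BP16]. Geniet and Giocanti [GG26] applied it to cycle bases. We prove the version that we need.

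Let $\mathcal S$ be a laminar family of edge sets containing $E=E(G)$ and all single edges. We view it as a tree rooted at $E$. For $K\in\mathcal S$ with at least two edges, let $\Pi(K)$ be its set of successors, which partition $K$. The *torso* $\Gamma(K)$ is the edge-disjoint union of a complete graph on $\partial K$ and a complete graph on $\partial Q$ for each $Q\in\Pi(K)$.

**Lemma 9.** *Let $G$ be a loopless block with at least two edges and treewidth less than $w$. There is such a family $\mathcal S$, with $|\partial K|\le w$ for all its members, for which:*

*(i) every torso has an edge ordering of width at most $5w^2$;*

*(ii) each $K\ne E$ has a connected subgraph $F(K)$ containing $\partial K$, and each edge lies in at most $2w^3$ of these subgraphs.*

*Proof.* The branchwidth of $G$ is at most $w$ [RS91]. That is, $E$ can be split recursively in two, down to single edges, so that every set arising has at most $w$ boundary vertices. Call the connected components of these sets *pieces*.

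The pieces form a laminar family, and each has at most $w$ boundary vertices. Each piece other than $E$ has at least two, since $G$ is a block. A piece with several edges is partitioned into its maximal proper subpieces, its *children*. There are at most $2w$ children, because each component of either half of a split contains a boundary vertex of that half.

Let $\Pi(E)$ consist of the children of $E$. Its torso has at most $2w^2$ vertices, so (i) holds for it.

For any other $K\in\mathcal S$ with several edges, we shall choose distinct $u,v\in\partial K$ below. Call a piece inside $K$ *separating* if every $u$–$v$ path in $K$ uses one of its edges. Start from $\{K\}$, and replace separating pieces by their children until the only separating pieces left are single edges. The result is $\Pi(K)$.

*Proof of (i).* Let $A_1,\dots,A_q$ be the minimal separating pieces, numbered by first appearance on a fixed $u$–$v$ path. They are connected and edge-disjoint. Let $U_i$ and $W_i$ be the edge sets of the components of $u$ and $v$ after the edges of $A_i$ are deleted from $K$.

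Some $u$–$v$ path lies in $U_i\cup A_i\cup W_i$, so every other $A_t$ lies in $U_i$ or in $W_i$. If $t<i$, it lies in $U_i$ by the numbering. If $t>i$, it lies in $W_i$. Otherwise $U_i\cup A_t\cup W_t$ would contain a $u$–$v$ path avoiding $A_i$, since $A_i\subseteq U_t$.

It follows that $U_i\subseteq U_{i+1}$. Each $U_i$ is a union of members of $\Pi(K)$, and $\partial U_i\subseteq\partial A_i\cup\partial K$. Put $U_0=\emptyset$ and $U_{q+1}=K$.

Let $Q\in\Pi(K)$ lie in $U_{i+1}\setminus U_i$. Its parent piece is separating, so it contains some $A_t$. We claim that the parent contains $A_i$ or $A_{i+1}$. If not, it is edge-disjoint from both. Being connected, it lies in $U_i$ when $t<i$ and in $W_{i+1}$ when $t>i+1$. Both cases contradict the position of $Q$.

List the members of $\Pi(K)$ by increasing $i$. For each $i$, group them by parent. Take first the parents containing only $A_i$, then those containing only $A_{i+1}$, then those containing both, each time in increasing order of inclusion. Every initial segment of the list has the form $U_i\cup(U_{i+1}\cap Y)$, where $Y$ is a union of children of the current parent and at most one other piece. Its boundary is therefore contained in the boundaries of $K$, $A_i$, $A_{i+1}$ and at most $2w+1$ further pieces.

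Order the edges of $\Gamma(K)$ clique by clique, starting with $\partial K$ and then following the list. Allowing for the clique in progress, the width is at most $(2w+5)w\le5w^2$.

*Choice of $u,v$, and proof of (ii).* We work from the root down. Each $K\ne E$ inherits a multiset of *requests*, which are pairs of distinct vertices of $\partial K$. The children of $E$ inherit none. Then $K$ adds fewer than $w$ requests of its own, forming a spanning tree on $\partial K$. We maintain that a member with several edges inherits at most $w^3$ requests.

Let such a $K$ hold $N\le w^3+w$ requests, and take for $\{u,v\}$ the most frequent one. It occurs at least $2N/w^2$ times. Consider the incidence graph between the vertices of $K$ and the members of $\Pi(K)$. By Menger's theorem, it contains two $u$–$v$ paths that share no non-separating member. Send $\lfloor N/w^2\rfloor$ copies of $\{u,v\}$ along each. Send every other request along any simple path between its ends.

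A member $Q$ inherits one request from each path through it, namely its two neighbours on that path, both of which are in $\partial Q$. If $Q$ has several edges, it is non-separating, so it inherits at most $N-\lfloor N/w^2\rfloor\le w^3$ requests. A single edge ends up with at most $w^3+w+1\le2w^3$ requests.

Following a request down to single edges turns it into a walk between its ends. Let $F(K)$ be the union of the walks obtained from the requests that $K$ added. □

### 4.3. The contraction theorem

**Theorem 10.** *For every $w$ and $\eta\in(0,1]$ there is $b\le2^{\mathrm{poly}(w/\eta)}$ with the following property. Every graph $G$ of treewidth less than $w$, with lengths $\ell$, has an edge set $C$ such that $\ell(C)\le\eta\,\ell(G)$ and $\mathrm{bd}(G/C)\le b$.*

*Proof.* Loops can be ignored and blocks treated separately, so assume that Lemma 9 applies. Put $\sigma=\sum_{K\ne E}\ell(F(K))\le2w^3\ell(G)$ and $a=\lceil12w^7/\eta\rceil$.

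In every torso, give each edge of the clique on $\partial Q$ the length $\ell(F(Q))$. Each clique occurs in at most two torsos, so their total length is at most $w^2\sigma$. Apply Lemma 8 to each torso, and *mark* $Q$ if an edge of its clique is selected. Mark also the non-root members whose depth lies in one residue class modulo $a$, chosen to minimize the sum of the $\ell(F(Q))$. Let $C$ be the union of the $F(Q)$ with $Q$ marked. Then

$$\ell(C)\le(5w^4+1)\sigma/a\le\eta\,\ell(G).$$

Let $D$ be a bond disjoint from $C$, and colour its sides red and blue. Call $Q\in\mathcal S$ *mixed* if $\partial Q$ contains both colours. No marked member is mixed. The edges of $D$ are exactly the mixed leaves of $\mathcal S$.

Each colour class is connected in every torso $\Gamma(K)$ that it meets. Indeed, a monochromatic path of $G$ between torso vertices breaks into subpaths lying in one member of $\Pi(K)$ or outside $K$, and each subpath corresponds to a clique edge. So the bichromatic edges of $\Gamma(K)$, if any, form a bond, and this bond avoids the selected edges. By Lemma 8, $K$ has at most $\beta=(20aw^2)^{5w^2}$ mixed successors.

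Suppose that $K$ is not mixed but has a mixed successor. One colour then meets $V(K)$ but not $\partial K$. Being connected, that colour class is contained in $V(K)\setminus\partial K$. Hence every mixed member is a proper subset of $K$, and there is only one such $K$.

The mixed members therefore form a subtree hanging from $K$. It has fewer than $a$ levels below $K$, because every $a$-th level is marked. Thus $|D|\le\beta^a$. □

For planar graphs, a statement of this kind follows by duality from the treedepth theorem of Dvořák and Sereni [DS20]. The proof above needs no embedding, which is what allows us to treat classes (a) and (b).

## 5. Quality of the bound

### 5.1. Multipliers for bounded treewidth

Let $G$ be a connected graph and $\varphi:V\to V(G)$ a map. Lengths $\ell$ on $G$ define the metric $c_\ell(u,v)=\mathrm{dist}_\ell(\varphi(u),\varphi(v))$. With $T=\varphi(V)$ we have $\mathrm{opt}(c_\ell)=\tau(\ell)$. Each distance is a nondecreasing, concave and positively homogeneous function of $\ell$. Some shortest closed walk uses every edge at most twice, so

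$$\tau(\ell')\ge\tau(\ell)-2\big(\ell(G)-\ell'(G)\big)\qquad\text{whenever }0\le\ell'\le\ell.\tag{5}$$

**Theorem 11.** *For every $w$ and $\eta\in(0,1]$ there is $h\le2^{2^{\mathrm{poly}(w/\eta)}}$ with the following property. If $G$ has treewidth less than $w$, then for all $\ell$ and $\varphi$ there are multipliers $x\in\mathbb R^{L_h}_{\ge0}$ such that*

$$\sum_dx_d\,d\le c_\ell\qquad\text{and}\qquad\sum_dx_d\,\mathrm{opt}(d)\ge\mathrm{opt}(c_\ell)-\eta\,\ell(G).$$

*Proof.* Assume $\ell(G)=1$. Take $C$ from Theorem 10 with $\ell(C)\le\eta/6$. Contract $C$ and delete the loops. Distances change as if the lengths on $C$ were set to zero, so by (5) $\tau$ drops by at most $\eta/3$.

Apply Proposition 7 to the resulting graph, with error $\eta/3$. This gives a convex combination $\sum_i\alpha_i\tilde\ell^i\le\ell$ of vectors with at most $k$ nonzero entries and total length at most one. Round their entries down to multiples of $\Delta=\eta/(6k)$, obtaining $\hat\ell^i$. By (5) this costs at most another $\eta/3$, so $\tau(\hat\ell^i)\ge\tau(\ell)-\eta$.

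The metric $d^i=c_{\hat\ell^i}/\Delta$ is integer-valued, and $\mathrm{opt}(d^i)\le2/\Delta$. Hence $d^i\in L_h$ for $h=\lceil12k/\eta\rceil$. Give it the multiplier $\alpha_i\Delta$. The first inequality follows from concavity and monotonicity, and the second from the bound on $\tau(\hat\ell^i)$. □

### 5.2. Doubling metrics

To reduce doubling metrics to bounded treewidth we repeatedly remove a smallest dense ball, an idea taken from [BGK16, Got15].

**Lemma 12.** *Let $c$ have doubling constant at most $\lambda$ and be positive on distinct cities. Let $G$ be a graph on $V$ with lengths given by $c$, and let $\eta\in(0,1]$. There is a set $F$ of pairs of cities, with $c(F)\le\eta\,c(G)$, such that identifying the two cities of every pair turns $G$ into a graph of treewidth $\mathrm{poly}(1/\eta)$. The polynomial depends only on $\lambda$.*

*Proof.* For $Y\subseteq V$, let $Y^+$ consist of $Y$ and its neighbours in $G$, and let $\rho(Y)$ be the diameter of $Y^+$. Let $\mathcal A$ be a family of disjoint nonempty sets, called *clusters*. Let $G_{\mathcal A}$ be the graph on $\mathcal A$ in which two clusters are adjacent if an edge of $G$ joins them. For a city $u$ and an integer power $r$ of two, define

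$$\mu_{\mathcal A}(u,r)=\sum_{Y\in\mathcal A:\ Y\cap B(u,r)\ne\emptyset}\min\{\rho(Y)/r,\,1\},$$

where $B(u,r)$ is the closed ball. The doubling property gives $\mu_{\mathcal A}(u,2r)\le\lambda\max_{u'}\mu_{\mathcal A}(u',r)$.

*Cutting around a ball.* Given $r'\in[r,2r]$, call $Y$ *inner* if $Y^+\subseteq B(u,r')$, *outer* if $Y$ misses this ball, and *border* otherwise. No inner cluster is adjacent to an outer one. For uniformly random $r'$, a cluster is border with probability at most $\min\{\rho(Y)/r,1\}$, and only if it meets $B(u,2r)$. So some $r'$ gives at most $2\mu_{\mathcal A}(u,2r)$ border clusters. We always use such an $r'$.

*Claim: if $\mu_{\mathcal A}\le M$ everywhere, with $M\ge1$, then $G_{\mathcal A}$ has treewidth $O(\lambda^2M)$.*

Let $\mathcal W\subseteq\mathcal A$ have more than $2\lambda^2$ members, and pick one city in each. Take the least $r$ for which some ball $B(u,r)$ contains at least $|\mathcal W|/(2\lambda^2)$ picked cities. The ball $B(u,2r)$ is covered by $\lambda^2$ balls of radius $r/2$, so it contains fewer than $|\mathcal W|/2$ of them. After the at most $2M$ border clusters are deleted, each component therefore contains at most a fraction $1-1/(2\lambda^2)$ of $\mathcal W$.

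Repeat this at most $2\lambda^2$ times on the members of $\mathcal W$ in the heaviest component, deleting them outright if at most $2\lambda^2$ remain. In total $O(\lambda^2M)$ clusters are deleted, and no component keeps more than half of $\mathcal W$. A graph in which every vertex subset can be halved in this way by deleting $s$ vertices has treewidth $O(s)$ [RS86]. The claim follows.

*The procedure.* Let $i$ be the least integer with $2^i\ge32\lambda^2/\eta$, and let $M=32\lambda^{i+1}/\eta$. Start with $F=\emptyset$ and with $\mathcal A$ the family of singletons. While some $\mu_{\mathcal A}(u,r)$ exceeds $M$, choose such a pair with $r$ least. This is possible because $\mu_{\mathcal A}\le1$ for small $r$. Then $\mu_{\mathcal A}(u,2r)\le\lambda^2M$, so there are at most $2\lambda^2M$ border clusters.

Pick a city of $B(u,2r)$ in each border cluster, and add to $F$ a shortest tree on these cities. Merge the border clusters into one, and remove the family $\mathcal I$ of inner clusters from $\mathcal A$. Each step reduces $|\mathcal A|$, so the procedure ends.

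*Length of $F$.* Cover $B(u,2r)$ by $\lambda^{i+1}$ balls of radius $2^{-i}r$. Connecting the picked cities within each ball, and then the balls to each other, shows that the tree has length at most

$$\big(2^{1-i}\cdot2\lambda^2M+4\lambda^{i+1}\big)\,r\le\eta Mr/4.$$

The potential $\sum_{Y\in\mathcal A}\rho(Y)$ starts at no more than $2c(G)$. The value of $\rho$ on the merged cluster is at most $4r$ plus the two largest values on border clusters. Every cluster meeting $B(u,r)$ is inner or border. So the step lowers the potential by at least $(M-6)r\ge Mr/2$. Summing over the steps gives $c(F)\le\eta\,c(G)$.

*Treewidth.* For a removed family $\mathcal I$, we have $\mu_{\mathcal I}\le M$ at radii below $r$. At all other radii,

$$\mu_{\mathcal I}\le\sum_{Y\in\mathcal I}\min\{\rho(Y)/r,1\}\le2\mu_{\mathcal A}(u,2r)\le2\lambda^2M.$$

By the claim, $G_{\mathcal I}$ has treewidth $O(\lambda^4M)$, and so does the graph of the final family $\mathcal A$. When $\mathcal I$ is removed, its only possible neighbour among the remaining clusters is the merged one. Reading the steps backwards, the quotient of $G$ is built by attaching each $G_{\mathcal I}$ to at most one existing vertex. Its treewidth is thus $O(\lambda^4M)$, which is polynomial in $1/\eta$. □

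### 5.3. The main result

We use two published results.

**Light spanners.** For $c$ in one of the classes (a)–(c) and $\varepsilon\in(0,1)$, there is a connected graph $G$ containing the cities, with lengths $\ell$, such that

$$c\le c_\ell\le(1+\varepsilon)c\qquad\text{and}\qquad\ell(G)\le\Lambda\,\mathrm{opt}(c).$$

Here $\Lambda\ge1$ is polynomial in $1/\varepsilon$ for each fixed class. In class (a), $G$ has vertex set $V$ and lengths given by $c$ [Got15]. In classes (b) and (c), $G$ is a subgraph of the graph defining $c$; see [BLW17] and [Kle06], respectively. These papers compare $\ell(G)$ with a minimum spanning or Steiner tree, whose length is at most $\mathrm{opt}(c)$.

**Contraction decomposition** [DHK11]. For fixed $r$ and every integer $a\ge2$, the edges of a graph with no $K_r$ minor can be partitioned into $a$ sets, such that contracting any one of them gives treewidth $O(a)$.

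**Theorem 13.** *Fix one of the classes (a), (b), (c), including its parameter $\lambda$ or $r$. For every $\varepsilon\in(0,1)$ there is $h\le2^{2^{\mathrm{poly}(1/\varepsilon)}}$, independent of $n$, such that every metric $c$ in the class has multipliers $x\in\mathbb R^{L_h}_{\ge0}$ with*

$$\sum_dx_d\,d\le c\qquad\text{and}\qquad\sum_dx_d\,\mathrm{opt}(d)\ge(1-\varepsilon)\,\mathrm{opt}(c).\tag{6}$$

*Consequently, every $p\ge0$ that satisfies the cuts of $L_h$ has $\langle c,p\rangle\ge(1-\varepsilon)\,\mathrm{opt}(c)$, and*

$$(1-\varepsilon)\,\mathrm{opt}(c)\le z_h(c)\le\mathrm{opt}(c).$$

*Proof.* Represent cities at distance zero by a single vertex; this preserves each class. Put $\varepsilon'=\varepsilon/3$ and take a light spanner for $\varepsilon'$.

In classes (b) and (c), apply the contraction decomposition with $a=\lceil2\Lambda/\varepsilon'\rceil$, and contract the part of least length. In class (a), apply Lemma 12 with $\eta=\varepsilon'/(2\Lambda)$. Add the pairs of $F$ as edges with lengths given by $c$, which keeps all distances at least $c$, and then contract them.

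In every case the contracted length is at most $\varepsilon'\mathrm{opt}(c)/2$. By (5), we obtain a graph $G'$ of treewidth $\mathrm{poly}(1/\varepsilon)$, with lengths $\ell'$, such that

$$c_{\ell'}\le(1+\varepsilon')c,\qquad\mathrm{opt}(c_{\ell'})\ge(1-\varepsilon')\,\mathrm{opt}(c),\qquad\ell'(G')\le\Lambda\,\mathrm{opt}(c).$$

Apply Theorem 11 with $\eta=\varepsilon'/\Lambda$, and divide the multipliers by $1+\varepsilon'$. Since $(1-2\varepsilon')/(1+\varepsilon')\ge1-\varepsilon$, this gives (6).

If $p\ge0$ satisfies the cuts, then $\langle c,p\rangle\ge\sum_dx_d\langle d,p\rangle\ge\sum_dx_d\,\mathrm{opt}(d)$. The bounds on $z_h(c)$ follow from (3). □

With subtour cuts alone, multipliers as in (6) are the packings of control zones and moats of [JP93]. The theorem says that, in these classes, packing slightly richer objects certifies any fixed accuracy.

**Corollary 14.** *Fix a class and $\varepsilon$ as in Theorem 13.*

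*(i) On that class, Algorithm 2 stops with a bound of at least $(1-\varepsilon)\,\mathrm{opt}(c)$, calling only the polynomial-time oracle of Proposition 1 for separation.*

*(ii) For each $n$ there is a linear relaxation of the TSP, with additional variables, of size polynomial in $n$ and with constraints independent of $c$, whose value is at least $(1-\varepsilon)\,\mathrm{opt}(c)$ for every $c$ in the class.*

*Proof.* Item (i) follows from Proposition 3.

For (ii) we use a flow formulation in the manner of [Car04]. For each set $U$ of $\min\{h,n\}$ cities, require that the capacities $p\ge0$ support a multicommodity flow whose demands form a convex combination of tours on $U$. This system has polynomial size for fixed $h$, and every tour satisfies it.

Given $d\in L_h$, choose $U$ meeting all its classes. A unit of flow from $u$ to $v$ has $d$-length at least $d(u,v)$, so $\langle d,p\rangle\ge\mathrm{opt}(d)$. Theorem 13 now applies. □

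## 6. Concluding Remarks

For doubling, minor-free and planar subset metrics, a Relax-and-Cut method that separates only 1-trees can reach any fixed relative accuracy, with an exact polynomial-time oracle that never looks at the costs. Some restriction on the metric is needed unless $\mathrm P=\mathrm{NP}$, since $z_h$ is computable in polynomial time and the general metric TSP is APX-hard [PY93].

Theorem 10 may be useful elsewhere. Combined with [DHK11], it shows that in any graph excluding a fixed minor, contracting an arbitrarily small fixed fraction of the length leaves only bonds of bounded size.

The results concern the strength of the bound. Our $h$ is far too large for computation, and we do not claim that Algorithm 2, or a bundle implementation of it, takes polynomially many iterations. Two questions remain open here. The first is the true growth of $h$ as $\varepsilon\to0$. The second is whether class (b) can allow vertices that are not cities. Our proof would cover that case given subset spanners with $\Lambda$ independent of $n$.
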